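# One hidden ReLU layer in Bochner spaces: a Gaussian obstruction, sharp rates and applications to parametric PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the convergence rates of ReLU networks with one hidden layer in Bochner spaces $L_2(\mathbb U^\infty,X,\mu)$. We work under the weighted summability conditions for which deep non-adaptive networks of size $n$ are known to give the error $O((n/\log n)^{-1/q})$. The answer depends on the measure. For the Jacobi measure one hidden layer gives $O(n^{-\min\{1/q,2\}})$. For the Gaussian measure the error has the exact order $(\log n)^{-\eta}$, where $\eta$ is the mixed smoothness. The reason is that a harmonic polynomial of degree $l$ in two Gaussian variables requires $2^{l/4}$ neurons, up to polynomial factors, even with unbounded weights. If the derivatives are $p$-integrable with $p>2$, algebraic rates return, with the sharp exponent $\min\{1/q,\,2-4/p\}$. Consequently, for elliptic PDEs with lognormal or affine inputs, one hidden layer attains $O(n^{-1/q})$ whenever $q>1/2$.

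## 1 Introduction

This paper asks whether depth is needed for ReLU network approximation of Hilbert-valued functions of infinitely many variables, and in particular of solutions to parametric elliptic PDEs. We answer by determining the convergence rates of networks with one hidden layer in terms of their size.

On bounded domains in finite dimension, shallow networks approximate Sobolev functions at algebraic rates [15], even when the neurons are fixed in advance [13]. The dimension-independent rates for parametric problems in [9, 14, 17, 18] are obtained in another way. There the polynomials of a generalized polynomial chaos (gpc) expansion are emulated by repeated approximate multiplication, and the depth grows with the accuracy.

The model problem, on a bounded Lipschitz domain $D$ with $f\in H^{-1}(D)$, is
$$
-\operatorname{div}(a(y)\nabla u(y))=f,\qquad u(y)\in V:=H^1_0(D). \tag{1.1}
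$$
In the *lognormal case*, $a(y)=\exp b(y)$ with $b(y)=\sum_j y_j\psi_j$, and $y\in\mathbb R^\infty$ has the standard Gaussian product law $\gamma$. In the *affine case*, $a(y)=\bar a+\sum_jy_j\psi_j$, and $y\in[-1,1]^\infty$ has a Jacobi product law $\nu_{a,b}$. Here $\bar a,\psi_j\in L_\infty(D)$. We write $(\mathbb U^\infty,\mu)$ for either probability space.

Dũng, Nguyen and Pham [9] treat both cases through an abstract class. Let $X\ne\{0\}$ be a separable Hilbert space, and let $v_s\in X$ be the orthonormal Hermite or Jacobi coefficients of $v\in L_2(\mathbb U^\infty,X,\mu)$. The class is
$$
\mathcal B_\sigma=\Big\{v:\ \sum_{s\in\mathbb F}\sigma_s^2\|v_s\|_X^2\le1\Big\},
$$
with weights satisfying
$$
\big(p_s(\theta)/\sigma_s\big)_{s\in\mathbb F}\in\ell_q(\mathbb F),\qquad p_s(\theta)=\prod_j(1+s_j)^\theta. \tag{1.2}
$$
For suitable weights of this kind they construct deep networks of size $n$, independent of $v$, with error $O((n/\log n)^{-1/q})$. The bound is the same for both measures.

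With one hidden layer the two measures behave very differently. Let $e_n(\mathcal K)$ be the least worst-case error on a class $\mathcal K$ of a non-adaptive shallow network of size $n$. Our results are the following.

1. **Gaussian measure.** For the weights of mixed smoothness $\eta$ used in [2, 9],
$$e_n(\mathcal B_\sigma)\asymp(\log n)^{-\eta}$$
for every $q$ (Theorem 3.5). The lower bound holds already for scalar functions of two variables and networks adapted to the function. Algebraic rates also fail for the holomorphic functions considered in [9] (Theorem 3.8).

2. **Gaussian measure with higher integrability.** This class $\mathcal B_\sigma$ is an $L_2$ Sobolev ball. For the corresponding $L_p$ ball with $p>2$ and $\eta$ large, the error still being measured in $L_2$, the sharp exponent is
$$\min\{1/q,\ 2-4/p\}$$
(Theorem 3.6).

3. **Jacobi measure.** Under (1.2) with $\theta$ large, $e_n(\mathcal B_\sigma)\le Cn^{-\min\{1/q,2\}}$, and the exponent is sharp (Theorem 4.1).

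4. **Parametric PDEs.** For $q>1/2$, the solution of (1.1) is approximated with error $O(n^{-1/q})$ in both cases (Theorems 3.7 and 4.2). Compared with [9], this removes the logarithm and replaces a growing depth by one hidden layer. For $q<1/2$ the statement is false.

We now comment on related work. Closest to our lower bounds is the study by Donoho and Johnstone [8] of ridge approximation in the Gaussian plane. The expansion (3.5) of a ridge function is known from [6, 8], and [8] identifies harmonic functions as unfavourable for ridge approximation. Arbitrary profiles are allowed there, so $l+1$ ridge functions reproduce every polynomial of degree $l$ and the rates remain algebraic. What is new here is an inverse inequality for piecewise linear profiles (Theorem 3.2), which needs no bound on the weights and no separation of the neurons.

This inequality gives an exponential gap between one and two hidden layers, for a polynomial in two variables. The classical depth separations use growing dimension [10] or exponentially many oscillations [19]. See also [5] for depth separation under the Gaussian measure.

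The barrier $n^{-2}$ for curved functions is well known, see for example [16]. Our upper bounds pass through Fourier expansions, following Barron [4]. The neurons are selected by combining the sampling theorem of Dolbeault, Krieg and Ullrich [7] with the duality between sampling and feature selection described by Bach [1].

The upper bounds that rely on [7] are existence results. The $X$-valued coefficients are obtained by orthogonal projection and, as in [9], are not discretized. In the second result, when $1/q\ge 2-4/p$, we determine the exponent but not the exact order.

Section 2 collects general facts on shallow networks. Section 3 treats the Gaussian measure and Section 4 the Jacobi measure, each with its applications.

**Notation.** $\mathbb F$ is the set of finitely supported sequences of non-negative integers, and $t_+=\max\{t,0\}$. A norm without subscript is the $L_2$ norm for the probability measure at hand. $H_m$ and $J_m$ are the orthonormal Hermite and Jacobi polynomials, and $H_s$, $J_s$ are their tensor products. Positive constants $c,C$ may depend on the measure and on the parameters of the class, but not on $n$ or $l$.

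## 2 Shallow ReLU neural networks

**Definition 2.1.** A *shallow ReLU network* is a map $\phi=(\phi_1,\dots,\phi_m)$ of the form
$$\phi(y)=A(Wy+b)_++A'y+b',$$
where the matrices act on finitely many coordinates of $y$. Its *size* is the number of nonzero entries of $A,A',W,b,b'$.

These are the networks of depth 2 in [9]. Our upper bounds hold with $A'=0$. For $\mathcal K\subset L_2(\mathbb U^\infty,X,\mu)$ put
$$
e_n(\mathcal K)=\inf_{\phi}\ \sup_{v\in\mathcal K}\ \inf_{x_i\in X}\Big\|v-\sum_ix_i\phi_i\Big\|,
$$
where $\phi$ ranges over shallow networks of size at most $n$.

For lower bounds we use a larger family. Let $\Sigma_n$ consist of all sums of an affine function and $n$ terms $c_i(w_i\cdot y+b_i)_+$, in finitely many variables, with arbitrary real parameters. For scalar $g$ let $E_n(g)=\inf_{\Phi\in\Sigma_n}\|g-\Phi\|$. We identify $g$ with $gx$ for a fixed unit vector $x\in X$. Then $e_n(\mathcal K)\ge E_n(g)$ whenever $g\in\mathcal K$.

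A *spline with $N$ knots* is a continuous piecewise affine function on $\mathbb R$ with at most $N$ break points, where $N\ge1$.

**Lemma 2.2.** *Let $g$ be real with $g''\ge A>0$ on an interval $I$, and let $G$ be a real spline with $N$ knots. Then $\int_I|g-G|^2dt\ge cA^2|I|^5N^{-4}$.*

*Proof.* On a knot-free interval $[t_0,t_0+h]\subset I$ take $\chi(t)=(t-t_0)^2(t_0+h-t)^2$. Over this interval,
$$\int(g-G)\chi''=\int g''\chi\ge Ah^5/30,\qquad\int|\chi''|^2=Ch^5.$$
So the interval contributes at least $cA^2h^5$. Sum over at most $N+1$ intervals and use the convexity of $h^5$. ∎

Freezing all variables except $y_1$, we obtain for both measures
$$
E_n(g)\ge cAn^{-2}\quad\text{if } g=g(y_1)\text{ and } g''\ge A>0\text{ on }[-\tfrac12,\tfrac12]. \tag{2.1}
$$

We shall use the following result [7, Theorem 1]. There is an absolute constant $c_0\in\mathbb N$ with this property. Let $F$ be the unit ball of a separable reproducing kernel Hilbert space on a measure space $(T,\nu)$, whose kernel satisfies $\int K(t,t)\,d\nu<\infty$. Let $d_k$, $k\ge0$, be the Kolmogorov widths of $F$ in $L_2(\nu)$. Then, for $m\ge1$, the infimum of the worst-case $L_2(\nu)$ errors on $F$ of linear algorithms using $c_0m$ function values is at most $(m^{-1}\sum_{k\ge m}d_k^2)^{1/2}$.

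**Lemma 2.3.** *Let $(\varphi_t)_{t\in T}$ be a measurable family in $L_2(\mu)$ with $\int\|\varphi_t\|^2d\nu<\infty$. Suppose that*
$$\int\operatorname{dist}(\varphi_t,Y)^2\,d\nu(t)\le\delta^2$$
*for some $\delta>0$ and some subspace $Y$ of dimension at most $m$, where $m\ge1$. Then there are $t_1,\dots,t_{c_0m}\in T$ such that every $v=\int x(t)\varphi_t\,d\nu(t)$ with $x\in L_2(T,X,\nu)$ satisfies*
$$\inf_{x_i\in X}\Big\|v-\sum_ix_i\varphi_{t_i}\Big\|\le2\delta m^{-1/2}\|x\|_{L_2(T,X,\nu)}.$$

*Proof.* Define $R:L_2(\mu)\to L_2(\nu)$ by $Rg(t)=\langle g,\varphi_t\rangle$. The functions $Rg$ with $\|g\|\le1$ form the unit ball of the space with kernel $\langle\varphi_t,\varphi_{t'}\rangle$. Its widths are the singular values of $R$, so
$$\sum_{k\ge m}d_k^2\le\|R(I-P_Y)\|_{HS}^2\le\delta^2.$$
Choose sampling points $t_i$ with recovery error at most $2\delta m^{-1/2}$. Let $Q$ be the orthogonal projection onto the complement of $\operatorname{span}\{\varphi_{t_i}\}$. Every function $RQg$ vanishes at these points, so $\|QR^*\|=\|RQ\|\le2\delta m^{-1/2}$. The claim follows from $v=(R^*\otimes I_X)x$. ∎

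**Lemma 2.4.** *Let $(\omega_\kappa)$ be a countable family of finitely supported real vectors, repetitions allowed, and let $\lambda_\kappa>0$. Put $d_\kappa=1+|\operatorname{supp}\omega_\kappa|$ and suppose that*
$$S:=\sum_\kappa d_\kappa^3\,(1+|\omega_\kappa|_1)\,\lambda_\kappa^{1/2}<\infty.$$
*Let $\mathcal T$ be the set of all $v=\operatorname{Re}\sum_\kappa c_\kappa e^{\mathrm i\omega_\kappa\cdot y}$, with $c_\kappa$ in the complexification of $X$ and $\sum_\kappa\lambda_\kappa^{-2}\|c_\kappa\|_X^2\le1$. Then $e_n(\mathcal T)\le CS^2n^{-2}$, where $C$ depends only on $\mu$.*

*Proof.* **Step 1: one direction.** Let $z=w\cdot y$ with $|w|_1\le1$, so that $\int(1+|z|)^8d\mu\le C$. Consider the atoms $(z-\tau)_+$ for $\tau\ge0$ and $(\tau-z)_+$ for $\tau<0$, with the measure $(1+\tau^2)d\tau$. Add the atoms $1$ and $z$ with unit masses. Denote this family by $(\varphi_\tau)$ and its measure by $\nu_0$. We claim that for each integer $N\ge0$ there is a space $Y_N$ with
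$$
\dim Y_N\le3N,\qquad\int\operatorname{dist}(\varphi_\tau,Y_N)^2d\nu_0\le C(1+N)^{-3}. \tag{2.2}
$$

For $N=0$ this follows from the moment bound. For $N\ge1$ put $\tau_i=i/(N-i)$ for $0\le i<N$, and let $Y_N$ be spanned by $1$ and the functions $(\pm z-\tau_i)_+$. It contains $z$. Moreover
$$1+\tau_{i+1}\le2(1+\tau_i),\qquad \tau_{i+1}-\tau_i\le2(1+\tau_i)^2/N.$$
For $\tau\in[\tau_i,\tau_{i+1}]$, approximate $(z-\tau)_+$ by linear interpolation in $\tau$. The error is at most $\tau_{i+1}-\tau_i$ and vanishes unless $z\in(\tau_i,\tau_{i+1})$. For $\tau>N-1$, approximate by zero. Treat negative $\tau$ symmetrically. For fixed $z$, the squared error has $\nu_0$-integral at most $C(1+|z|)^8N^{-3}$. This proves (2.2).

**Step 2: the number of atoms.** Write $\omega_\kappa=|\omega_\kappa|_1w_\kappa$, with $w_\kappa=0$ if $\omega_\kappa=0$. Put
$$a_\kappa=(1+|\omega_\kappa|_1)^2\lambda_\kappa,\qquad S_0=\sum_\kappa a_\kappa^{1/2}.$$
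Let $(T,\nu)$ be the disjoint union of the families from Step 1 for the directions $w_\kappa$, with the measures $a_\kappa^2\nu_0$. For $G_\kappa(z)=\operatorname{Re}(c_\kappa e^{\mathrm i|\omega_\kappa|_1z})$, Taylor's formula reads
$$G_\kappa(z)=G_\kappa(0)+G_\kappa'(0)z+\int_{\mathbb R}G_\kappa''(\tau)\varphi_\tau\,d\tau.$$
Hence each $v\in\mathcal T$ has a representation as in Lemma 2.3 with
$$\|x\|_{L_2(T,X,\nu)}^2\le(2+\pi)\sum_\kappa\lambda_\kappa^{-2}\|c_\kappa\|_X^2\le6.$$

Apply (2.2) with $N_\kappa=\lfloor ma_\kappa^{1/2}/(3S_0)\rfloor$. The sum of the resulting spaces has dimension at most $m$, and we may take
$$\delta^2=C\sum_\kappa a_\kappa^2(1+N_\kappa)^{-3}\le CS_0^4m^{-3}.$$
By Lemma 2.3, some $c_0m$ atoms give the error $CS_0^2m^{-2}$ on $\mathcal T$. Using no atoms gives an error at most $\sum_\kappa\lambda_\kappa\le S_0^2$. So for every real $M>0$, at most $M$ atoms give the error $CS_0^2M^{-2}$.

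**Step 3: the size.** Apply Step 2 separately to each group $\{\kappa:d_\kappa=d\}$, with $M=n/(4d^3)$, and let $S_{0,d}$ be the value of $S_0$ for that group. An atom of this group is a shallow network of size at most $2d$. The total size is therefore at most $\sum_dn/(2d^2)<n$. The total error is at most $Cn^{-2}\sum_dd^6S_{0,d}^2\le CS^2n^{-2}$. ∎

## 3 Approximation in Bochner spaces with Gaussian measure

In this section $\mu=\gamma$. Fix $\eta\in\mathbb N$ and a nondecreasing positive sequence $\rho$ with $(\rho_j^{-1})\in\ell_q$, where $0<q<\infty$. The weights of [2, 9] are
$$
\sigma_s^2=\prod_j\ \sum_{k=0}^\eta\binom{s_j}{k}\rho_j^{2k}. \tag{3.1}
$$
The $j$-th factor is at least $1+s_j\rho_j^2$, and also at least $c\rho_j^2s_j^\eta$. Hence (1.2) holds for $\eta>2\theta+2/q$. In particular, the deep network bound of [9], which requires $\theta\ge4/q$, applies to $\mathcal B_\sigma$ when $\eta>10/q$.

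Using weak derivatives, define for $2\le p<\infty$
$$
\mathcal Dv(y)=\Big(\sum_{|s|_\infty\le\eta}\frac{\rho^{2s}}{s!}\|\partial^sv(y)\|_X^2\Big)^{1/2},\qquad
\mathcal W_p=\{v:\|\mathcal Dv\|_{L_p(\gamma)}\le1\}.
$$
Since $H_m'=\sqrt m\,H_{m-1}$, Parseval's identity gives $\mathcal W_2=\mathcal B_\sigma$, see [2, Theorem 3.3].

### 3.1 Hermite expansions of shallow ReLU neural networks

A univariate polynomial $Q$ of degree at most $K$, where $K\ge1$, satisfies
$$
\|Q'\|\le\sqrt K\,\|Q\|,\qquad\|tQ\|\le2\sqrt{K+1}\,\|Q\|, \tag{3.2}
$$
$$
|Q(t)|\le CK^{1/4}\exp\Big(\frac{t^2}4-\frac{t^2}{8K+4}\Big)\|Q\|. \tag{3.3}
$$
The inequalities (3.2) follow from the Hermite recurrences. The inequality (3.3) follows from Cauchy–Schwarz and Mehler's formula
$$\sum_mr^mH_m(t)^2=(1-r^2)^{-1/2}e^{rt^2/(1+r)}$$
with $r=K/(K+1)$. We write $\widehat G(m)=\int GH_m\,d\gamma$.

**Lemma 3.1.** *Let $K\ge2$ be an integer.*

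(i) *Every complex-valued spline $G$ with $N$ knots satisfies*
$$\sum_{m=2}^K|\widehat G(m)|^2\le CK^{11/2}N^4\sum_{m>K}|\widehat G(m)|^2.$$

(ii) *For $m\le K$ and $N\ge K^4$ there is a bounded spline $G$ with $2N+1$ knots such that*
$$\|H_m-G\|\le C\big(K^7N^{-2}+e^{-K^3/10}\big).$$

*Proof.* (i) Let $P=\sum_{m\le K}\widehat G(m)H_m$ and $Q=P''$. The left-hand side is at most $\|Q\|^2$, and we may assume $Q\neq0$. Since $\deg Q\le K-2$, (3.2) shows that at least half of $\|Q\|^2$ comes from $|t|\le3\sqrt K$. So some $t_0$ in this range satisfies
$$|Q(t_0)|\ge cK^{-1/4}e^{t_0^2/4}\|Q\|.$$
After multiplying $G$ by a unimodular constant, we have $Q(t_0)>0$.

By (3.2) and (3.3), $|Q'(t)|\le CK^{3/4}e^{t^2/4}\|Q\|$. Therefore, on $I=[t_0,t_0+c/K]$ with $c$ small, we have $e^{t^2}\asymp e^{t_0^2}$ and $\operatorname{Re}P''\ge Q(t_0)/2$. Lemma 2.2, applied to the real parts, gives
$$\|G-P\|^2\ge ce^{-t_0^2/2}Q(t_0)^2K^{-5}N^{-4}\ge cK^{-11/2}N^{-4}\|Q\|^2.$$

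(ii) Interpolate $H_m$ on $[-K^2,K^2]$ with step $h=K^2/N$, and extend by constants. Since $hK^2\le1$, (3.2) and (3.3) bound the error on this interval pointwise by $Ch^2K^{5/4}e^{t^2/4}$. This contributes at most $CK^7N^{-2}$. Outside the interval, both $H_m$ and $G$ obey the bound (3.3) with $\|Q\|=1$. This contributes at most $Ce^{-K^3/10}$. ∎

We pass to two variables, with polar coordinates $(r,\vartheta)$ and $\zeta=(y_1+\mathrm iy_2)/\sqrt2$. Itô's complex Hermite polynomials [11] are defined by
$$
\exp(s\zeta+t\bar\zeta-st)=\sum_{j,k\ge0}\frac{s^jt^k}{\sqrt{j!\,k!}}\,\Psi_{j,k}(y). \tag{3.4}
$$
They form an orthonormal basis of the complex space $L_2(\mathbb R^2,\gamma)$. Each $\Psi_{j,k}$ is a combination of tensor Hermite polynomials of total degree $j+k$, and is a radial function times $e^{\mathrm i(j-k)\vartheta}$. We write $g_{j,k}=\int g\,\overline{\Psi_{j,k}}\,d\gamma$, also for functions $g$ on $\mathbb R^\infty$.

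Let $w_\alpha=(\cos\alpha,\sin\alpha)$. Substituting $s=xe^{-\mathrm i\alpha}/\sqrt2$ and $t=xe^{\mathrm i\alpha}/\sqrt2$ in (3.4) and comparing powers of $x$ gives
$$
H_m(w_\alpha\cdot y)=\sum_{j+k=m}B_{j,k}^{1/2}\,e^{-\mathrm i(j-k)\alpha}\,\Psi_{j,k}(y),\qquad B_{j,k}=2^{-j-k}\binom{j+k}{j}. \tag{3.5}
$$
Thus a single ridge function has very small coefficients where $|j-k|$ is much larger than $\sqrt{j+k}$. A sum of ridge functions can overcome this only through cancellation. The next theorem limits the cancellation available to $n$ ReLU neurons.

**Theorem 3.2.** *There is an absolute constant $C$ such that for all $n\ge1$, $l\ge2$ and $\Phi\in\Sigma_n$,*
$$
\sum_{\substack{j-k=l\\ j+k\le l^2}}\frac{|\Phi_{j,k}|^2}{B_{j,k}}\le C\,l^{12}\,n^4\,\|\Phi\|^2. \tag{3.6}
$$

*Proof.* By freezing $y_3,y_4,\dots$ and using Jensen's inequality, we may assume that $\Phi$ is defined on $\mathbb R^2$. Denote the left-hand side of (3.6) by $L(\Phi)$.

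**Step 1: reduction to one spline.** The affine part of $\Phi$ does not affect the coefficients with $j-k=l$. The remaining part is $\sum_{i\le n}g_i(w_{\alpha_i}\cdot y)$, where each $g_i$ is a spline with one knot. Put
$$G(t)=\frac12\sum_{i\le n}e^{-\mathrm il\alpha_i}\big(g_i(t)+(-1)^lg_i(-t)\big).$$
This is a spline with $2n$ knots, and $\widehat G(m)=0$ unless $m\equiv l\pmod2$. By (3.5),
$$\Phi_{j,k}=B_{j,k}^{1/2}\,\widehat G(j+k)\qquad\text{whenever }j-k=l.$$
If in addition $j+k>l^2$, Stirling's formula gives $B_{j,k}\ge c(j+k)^{-1/2}$. Lemma 3.1(i) with $K=l^2$ now yields
$$
L(\Phi)\le Cl^{11}n^4\sum_{j-k=l}(j+k)^{1/2}|\Phi_{j,k}|^2. \tag{3.7}
$$

**Step 2: averaging over the centre.** To remove the factor $(j+k)^{1/2}$, let $\tau=l^{-2}$ and put
$$\Phi^z(y)=\Phi(\sqrt{1-\tau}\,y+\sqrt\tau\,z),\qquad z\in\mathbb R^2.$$
Each $\Phi^z$ belongs to $\Sigma_n$. Let $\pi_j(j')=\binom j{j'}(1-\tau)^{j'}\tau^{j-j'}$. From (3.4),
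$$
\Psi_{j,k}(\sqrt{1-\tau}\,y+\sqrt\tau\,z)=\sum_{j'\le j,\ k'\le k}\sqrt{\pi_j(j')\pi_k(k')}\ \Psi_{j',k'}(y)\,\Psi_{j-j',k-k'}(z).
$$
By orthonormality in $z$,
$$
\int|\Phi^z_{j',k'}|^2\,d\gamma(z)=\sum_{j\ge j',\ k\ge k'}\pi_j(j')\pi_k(k')\,|\Phi_{j,k}|^2. \tag{3.8}
$$

Apply (3.7) to $\Phi^z$ and integrate in $z$. On the left, keep only the term $(j,k)=(j',k')$ of (3.8). Since $(1-\tau)^{l^2}\ge1/4$, this gives $\int L(\Phi^z)\,d\gamma(z)\ge L(\Phi)/4$.

On the right, the coefficient of $Cl^{11}n^4|\Phi_{j,k}|^2$ is at most
$$(j+k)^{1/2}\sum_{j'-k'=l}\pi_j(j')\pi_k(k').$$
The last sum is at most $\max_i\pi_N(i)$, where $N=\max\{j,k\}$. Binomial probabilities satisfy $\max_i\pi_N(i)\le C(N\tau)^{-1/2}$ for $N\ge1$ and $\tau\le1/2$. The coefficient is therefore at most $C\tau^{-1/2}=Cl$, and (3.6) follows. ∎

Consider the harmonic polynomials
$$h_l(y)=\sqrt2\,\operatorname{Re}\Psi_{l,0}(y)=\frac{\sqrt2\,\operatorname{Re}(y_1+\mathrm iy_2)^l}{\sqrt{2^l\,l!}},\qquad\|h_l\|=1.$$
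Since $B_{l,0}=2^{-l}$, Theorem 3.2 gives
$$
|\langle\Phi,h_l\rangle|\le Cl^6n^22^{-l/2}\|\Phi\|,\qquad\Phi\in\Sigma_n. \tag{3.9}
$$

**Corollary 3.3.** *For large $l$, the least $n$ with $E_n(h_l)\le1/2$ satisfies*
$$c\,l^{-3}\,2^{l/4}\le n\le C\,l^5\,2^{l/4}.$$
*With two hidden layers, the same accuracy is reached with size $O(l^3)$.*

*Proof.* By (3.9), $E_n(h_l)^2\ge1-Cl^{12}n^42^{-l}$, which gives the lower bound. With $\alpha_i=\pi i/(l+1)$, (3.5) gives
$$h_l(y)=\frac{\sqrt2\cdot2^{l/2}}{l+1}\sum_{i=0}^l\cos(l\alpha_i)\,H_l(w_{\alpha_i}\cdot y).$$
Lemma 3.1(ii) with $K=l$ and $N=\lceil l^42^{l/4}\rceil$ gives the upper bound.

For the last claim, note that $\|rh_l\|^2=2l+2$ and $|\nabla h_l|\le C\sqrt l\,e^{r^2/4}$. Hence $h_l$ is within $1/4$ of a step function on a grid of mesh $c/l$ in $[-C\sqrt l,C\sqrt l]^2$. This grid has $O(l^3)$ squares. If a square is given by four affine inequalities $\ell_i\le0$, its indicator is the $L_2$ limit of $(1-t\sum_i(\ell_i)_+)_+$ as $t\to\infty$. ∎

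### 3.2 Approximation under weighted $\ell_2$-summability

To match the lower bound that follows from Corollary 3.3, we need a ridge decomposition of $H_s$.

**Lemma 3.4.** *Let $s\neq0$ and $m=|s|_1$. There are Euclidean unit vectors $w_i$, supported in $\operatorname{supp}s$, and real numbers $c_i$ such that*
$$H_s(y)=\sum_{i=1}^Mc_iH_m(w_i\cdot y),\qquad M+\sum_i|c_i|\le\exp(C\sigma_s^{1/\eta}).$$

*Proof.* Let $d=|\operatorname{supp}s|$, and let $Y$ be the span of the $H_{s'}$ in these $d$ variables with $|s'|_1=m$. For $g=\sum g_{s'}H_{s'}\in Y$ and a unit vector $w$,
$$\langle g,H_m(w\cdot y)\rangle=\sum_{s'}g_{s'}\sqrt{m!/s'!}\ w^{s'}=:Q(w).$$
Kellogg's inequality [12] states that a real homogeneous polynomial of degree $m$ satisfies $\max|\nabla Q|\le m\max|Q|$, with maxima over the unit sphere. Iterating it gives $|\partial^sQ|\le m!\max|Q|$, that is,
$$|g_s|\le\sqrt{m!/s!}\,\max|Q|.$$
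By separation, $\sqrt{s!/m!}\,H_s$ lies in the convex hull of the compact set $\{\pm H_m(w\cdot y)\}\subset Y$. Carathéodory's theorem gives a representation with $M\le(m+1)^d$ and $\sum|c_i|\le\sqrt{m!/s!}$.

Let $k_1\ge k_2$ be the two largest entries of $s$, with $k_2=1$ if $d=1$. We have
$$\log(m!/s!)\le\sum_{j\in\operatorname{supp}s}s_j\log(m/s_j).$$
The largest entry contributes at most $m-k_1\le dk_2$. Every other entry contributes at most $\sqrt{ms_j}\le\sqrt{dk_1k_2}$. Also $d\log(m+1)\le d\sqrt{dk_1}$. So both $\log M$ and $\log\sum|c_i|$ are at most $Cd^{3/2}\sqrt{k_1k_2}$. This is at most $C\sigma_s^{1/\eta}$, because (3.1) gives
$$\sigma_s\ge c(k_1k_2)^{\eta/2}(1+\rho_1^2)^{d/2}.\qquad∎$$

**Theorem 3.5.** *For the weights (3.1) and all $n\ge2$,*
$$c(\log n)^{-\eta}\le\sup_gE_n(g)\le e_n(\mathcal B_\sigma)\le C(\log n)^{-\eta},$$
*where the supremum is over scalar functions $g\in\mathcal B_\sigma$ of $(y_1,y_2)$.*

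*Proof.* It suffices to consider large $n$. For $l=\lceil5\log_2n\rceil$, Corollary 3.3 gives $E_n(h_l)>1/2$. The function $h_l$ involves only those $H_s$ with $\operatorname{supp}s\subset\{1,2\}$ and $|s|_1=l$, and for these $\sigma_s\le Cl^\eta$. Hence $cl^{-\eta}h_l\in\mathcal B_\sigma$, which proves the lower bound.

For the upper bound, let $k$ be large and $\Lambda=\{s:\sigma_s\le k^\eta\}$. Since $\sigma_s^2\ge\prod_j(1+s_j\rho_j^2)$, the sequence $(\sigma_s^{-1})$ lies in $\ell_{\max\{q,3\}}$. Both $|\Lambda|$ and $\max_{s\in\Lambda}|s|_1$ are therefore bounded by an integer $K$ with $k\le K\le k^C$.

Combine Lemma 3.4 with Lemma 3.1(ii) for $N=\lceil e^{C_1k}\rceil$ and $C_1$ large. This gives a shallow network $(\phi_s)_{s\in\Lambda}$ of size at most $e^{C_2k}$ with $\|H_s-\phi_s\|\le e^{-k}$. For $v\in\mathcal B_\sigma$,
$$\Big\|v-\sum_{s\in\Lambda}v_s\phi_s\Big\|\le k^{-\eta}+Ke^{-k}\le Ck^{-\eta}.$$
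Take $k=\lfloor(\log n)/C_2\rfloor$. ∎

### 3.3 Approximation under higher integrability

The polynomials $h_l$ take very large values on a set of very small measure. A bound in $L_p$ restricts such behaviour, and the next theorem shows how much is gained.

**Theorem 3.6.** *Let $2<p<\infty$ and $n\ge2$.*

(i) *We have $e_n(\mathcal W_p)\ge c\rho_{n+1}^{-1}$. Moreover, there is a scalar function $g\in\mathcal W_p$ of $(y_1,y_2)$, depending on $n$, with*
$$E_n(g)\ge c\,n^{-(2-4/p)}(\log n)^{-C}.$$

(ii) *Let $\eta\ge7$ and $\sum_j\rho_j^{2-2\eta}<\infty$. If $0<\alpha\le1/q$ and $\alpha<2-4/p$, then*
$$e_n(\mathcal W_p)\le Cn^{-\alpha}.$$

*In particular, if $\rho_j=j^\kappa$, $\eta\ge7$ and $2\kappa(\eta-1)>1$, then*
$$e_n(\mathcal W_p)=n^{-\min\{\kappa,\ 2-4/p\}+o(1)}.$$

*Proof.* **Step 1: the lower bounds.** A network of size $n$ has at most $n$ nonzero outputs. So some $g=\sum_{j\le n+1}c_jy_j$ of norm one is orthogonal to all of them. Since $\|\mathcal Dg\|_{L_p}\le C\rho_{n+1}$, the first bound follows.

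For the second bound we may assume that $n$ is large. Let $l$ be the least integer for which $R=l^{1/3}$ satisfies $e^{R^2/4}\ge n^2(\log n)^{10}$. Then
$$R^2\asymp\log n,\qquad e^{R^2/4}\asymp n^2(\log n)^{10}.$$
Fix a real nonzero $\chi\in C_c^\infty(0,1)$, and put
$$F(y)=\chi(R(r-R))\,e^{\mathrm il\vartheta},\qquad g=\operatorname{Re}F.$$
The annulus $R\le r\le R+1/R$ has area $\asymp1$, and the Gaussian density on it is $\asymp e^{-R^2/2}$. Derivatives of $F$ of order $k$ are $O(R^{2k})$. Hence, with a constant $C_0>0$,
$$
\|F\|\asymp e^{-R^2/4},\qquad\|\mathcal Dg\|_{L_p}\le CR^{4\eta}e^{-R^2/(2p)},\qquad\|\nabla F\|^2\le(R^4+C_0R^2)\|F\|^2.
$$
In the last bound, $R^4$ comes from the angular derivative, since $l^2/r^2\le R^4$.

Let $M=R^4+2C_0R^2$, so that $M\le l^2$. Let $\Pi$ be the projection onto the span of the $\Psi_{j,k}$ with $j-k=l$ and $j+k\le M$. All nonzero coefficients of $F$ have $j-k=l$, and $\sum(j+k)|F_{j,k}|^2=\|\nabla F\|^2$. Markov's inequality therefore gives
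$$\|\Pi g\|=\tfrac12\|\Pi F\|\ge\tfrac12(C_0R^2/M)^{1/2}\|F\|\ge cR^{-1}\|F\|.$$
For the indices retained by $\Pi$, Hoeffding's inequality gives $B_{j,k}\le e^{-l^2/(2M)}\le Ce^{-R^2/2}$. So Theorem 3.2 implies, for $\Phi\in\Sigma_n$,
$$\|\Pi\Phi\|\le CR^{18}n^2e^{-R^2/4}\|\Phi\|\le CR^{-2}\|\Phi\|.$$

In computing $E_n(g)$ we may restrict to $\|\Phi\|\le2\|g\|$. Since $\|g-\Phi\|\ge\|\Pi g\|-\|\Pi\Phi\|$, we obtain $E_n(g)\ge cR^{-1}e^{-R^2/4}$. Thus
$$\frac{E_n(g)}{\|\mathcal Dg\|_{L_p}}\ge cR^{-1-4\eta}e^{-(1-2/p)R^2/4}\ge cn^{-(2-4/p)}(\log n)^{-C}.$$
Normalizing $g$ proves (i).

**Step 2: passage to a tensor product norm.** For (ii) we may enlarge $q$ and assume $\alpha=1/q$. Choose
$$2/p<\beta<\beta_1<1\qquad\text{with}\qquad2q(1-\beta_1)>1.$$
The function $w(t)=e^{(1-\beta)t^2/2}$ belongs to $L_{p^*}(\gamma)$, where $p^*=p/(p-2)$. Let $\mathcal G$ be the Hilbert space of univariate functions of Gaussian mean zero with
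$$\|g\|_{\mathcal G}^2=\sum_{k=1}^{\eta-1}\int|g^{(k)}|^2d\gamma+\int|g^{(\eta)}|^2w\,d\gamma<\infty.$$
The Gaussian Poincaré inequality and the Sobolev embedding on $[-1,1]$ bound $|g^{(k)}(0)|$ by $C\|g\|_{\mathcal G}$ for $k<\eta$. Taylor's formula and Cauchy–Schwarz then give
$$
|g^{(k)}(t)|\le C(1+|t|)^\eta e^{\beta t^2/4}\|g\|_{\mathcal G},\qquad0\le k\le6. \tag{3.10}
$$

Let $v\in\mathcal W_p$. For finite $U\subset\mathbb N$ put
$$v_U=\sum_{\operatorname{supp}s=U}v_sH_s,\qquad\rho_U=\prod_{j\in U}\rho_j.$$
The norm of $v_U$ in the Hilbert tensor product $\mathcal G^{\otimes U}\otimes X$ is given by
$$\|v_U\|_U^2=\sum_{\operatorname{supp}s=U,\ |s|_\infty\le\eta}\ \int\|\partial^sv_U\|_X^2\prod_{j:\,s_j=\eta}w(y_j)\,d\gamma.$$
For these $s$, the function $\partial^sv_U$ is the conditional expectation of $\partial^sv$ given $(y_j)_{j\in U}$. By Jensen's inequality, replacing $v_U$ by $v$ does not decrease the integrals.

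Since $\rho_j\to\infty$, we have, uniformly in $s$ with $|s|_\infty\le\eta$,
$$\rho_{\operatorname{supp}s}^2\prod_{j:\,s_j=\eta}w(y_j)\le C\,\frac{\rho^{2s}}{s!}\,Z(y),\qquad Z(y)=\prod_j\big(1+\eta!\,\rho_j^{2-2\eta}w(y_j)\big).$$
By independence,
$$\|Z\|_{L_{p^*}}\le\prod_j\big(1+\eta!\,\rho_j^{2-2\eta}\|w\|_{L_{p^*}}\big)<\infty.$$
Hölder's inequality now gives
$$
\sum_U\rho_U^2\|v_U\|_U^2\le C\int(\mathcal Dv)^2Z\,d\gamma\le C. \tag{3.11}
$$

**Step 3: periodization in one variable.** For $\ell\ge1$ choose a smooth $\chi_\ell$ that equals $1$ on $[-\ell,\ell]$ and is supported in $(-\ell-1,\ell+1)$, with derivatives bounded uniformly in $\ell$. Let $T_\ell g$ be the $(2\ell+2)$-periodic extension of $\chi_\ell g$, minus its Gaussian mean. Put $T_0=0$ and $\Delta_\ell=T_\ell-T_{\ell-1}$.

Before the mean is subtracted, the extension agrees with $g$ on $[-\ell,\ell]$. Subtracting the mean does not increase its distance to $g$. So (3.10) gives
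$$\|T_\ell g\|_{C^6}\le Ce^{C\ell+\beta\ell^2/4}\|g\|_{\mathcal G},\qquad\|g-T_\ell g\|\le Ce^{C\ell-(1-\beta)\ell^2/4}\|g\|_{\mathcal G}.$$
The function $\Delta_\ell g$ has period $2\ell(\ell+1)$. Write its Fourier series as $\sum_{k\in\mathbb Z}c_{\ell,k}(g)e^{\mathrm i\omega_{\ell,k}t}$, where $|\omega_{\ell,k}|\le2|k|$. Since $\beta<\beta_1$, there is a constant $C_1$ with
$$
\|\Delta_\ell\|_{\mathcal G\to L_2}\le\frac{C_1}{\ell^2}e^{-(1-\beta_1)\ell^2/4},\qquad\|c_{\ell,k}\|_{\mathcal G^*}\le\frac{C_1\,e^{\beta_1\ell^2/4}}{\ell^2(1+|k|)^6}. \tag{3.12}
$$

**Step 4: tensorization.** For $\boldsymbol\ell\in\mathbb F$ with support $U$, put
$$v^{\boldsymbol\ell}=\Big(\bigotimes_{j\in U}\Delta_{\ell_j}\Big)v_U,\qquad\delta_{\boldsymbol\ell}=\prod_{j\in U}\Big(2C_1\rho_j^{-1}e^{-(1-\beta_1)\ell_j^2/4}\Big).$$
Then $v_U$ is the sum of the $v^{\boldsymbol\ell}$ with support $U$. Operator norms multiply under Hilbert tensor products, so (3.12) gives
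$$\|v^{\boldsymbol\ell}\|\le\delta_{\boldsymbol\ell}\,\rho_U\|v_U\|_U\prod_{j\in U}(2\ell_j^2)^{-1}.$$
Terms with different supports are orthogonal, because each has mean zero in each of its variables. Since $\sum_\ell(2\ell^2)^{-1}<1$, (3.11) yields for every $\varepsilon>0$
$$\Big\|v-\sum_{\delta_{\boldsymbol\ell}\ge\varepsilon}v^{\boldsymbol\ell}\Big\|\le C\varepsilon.$$

The retained part is a trigonometric series indexed by pairs $(\boldsymbol\ell,\boldsymbol k)$ with $\boldsymbol k\in\mathbb Z^U$. Its frequencies $(\omega_{\ell_j,k_j})_{j\in U}$ do not depend on $v$. Put
$$\lambda_{\boldsymbol\ell,\boldsymbol k}=\delta_{\boldsymbol\ell}\prod_{j\in U}e^{\ell_j^2/4}(1+|k_j|)^{-5}.$$
By (3.12), the coefficient with index $(\boldsymbol\ell,\boldsymbol k)$ has norm at most
$$\lambda_{\boldsymbol\ell,\boldsymbol k}\,\rho_U\|v_U\|_U\prod_{j\in U}\big(2\ell_j^2(1+|k_j|)\big)^{-1}.$$
We have $\sum_{\ell,k}(2\ell^2(1+|k|))^{-2}<1$. So by (3.11) the retained part lies in $C\mathcal T$, with $\mathcal T$ as in Lemma 2.4.

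Since $q>1/2$, the retained indices satisfy $\delta_{\boldsymbol\ell}^{1/2}\le\varepsilon^{1/2-q}\delta_{\boldsymbol\ell}^q$. Summing first over $\boldsymbol k$, we find
$$
S\le\sum_{\delta_{\boldsymbol\ell}\ge\varepsilon}\delta_{\boldsymbol\ell}^{1/2}\prod_{j\in\operatorname{supp}\boldsymbol\ell}Ce^{\ell_j^2/8}
\le\varepsilon^{1/2-q}\prod_j\Big(1+C\rho_j^{-q}\sum_{\ell\ge1}e^{(1-2q(1-\beta_1))\ell^2/8}\Big)\le C\varepsilon^{1/2-q}.
$$
Lemma 2.4 gives $e_n(\mathcal W_p)\le C\varepsilon+C\varepsilon^{1-2q}n^{-2}$. Taking $\varepsilon=n^{-1/q}$ proves (ii). ∎

### 3.4 Application to elliptic PDEs with lognormal inputs

By Theorem 3.5, membership of the solution in a multiple of $\mathcal B_\sigma$ does not by itself give an algebraic rate for shallow networks. The solution has more integrability than this condition records.

**Theorem 3.7.** *Consider the lognormal case of (1.1), with $\rho$ as above and $\big\|\sum_j\rho_j|\psi_j|\big\|_{L_\infty(D)}\le K<\infty$. Let $0<\alpha\le1/q$ and $\alpha<2$. Then for every $n\ge2$ there is a shallow network $\phi$ of size at most $n$, depending only on $n,\rho,q,K,\alpha$, such that*
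$$\inf_{x_i\in V}\Big\|u-\sum_ix_i\phi_i\Big\|_{L_2(\mathbb R^\infty,V,\gamma)}\le C\|f\|_{H^{-1}(D)}\,n^{-\alpha}.$$
*In particular, the rate is $n^{-1/q}$ when $q>1/2$. No exponent $\alpha>2$ is possible in general.*

*Proof.* Take $\eta\ge\max\{7,1+q/2\}$, and rescale $\rho$ so that $K<\ln2/\sqrt\eta$. We use two results of [2].

First, under these assumptions $\exp\|b(y)\|_{L_\infty(D)}$ belongs to $L_p(\gamma)$ for every $p<\infty$ [2, Section 2]. Second, for almost every $y$ [2, Theorem 4.1],
$$\sum_{|s|_\infty\le\eta}\frac{\rho^{2s}}{s!}\int_Da(y)|\nabla\partial^su(y)|^2\,dx\le C\int_Da(y)|\nabla u(y)|^2\,dx.$$

The last integral equals $\langle f,u(y)\rangle$. Hence $\mathcal Du(y)\le C\|f\|_{H^{-1}(D)}\exp\|b(y)\|_{L_\infty(D)}$, and $u$ lies in a multiple of $\mathcal W_p$ for every $p<\infty$. Choose $p$ with $\alpha<2-4/p$ and apply Theorem 3.6(ii).

For the last claim take $f\ne0$, $\psi_1=1$ and $\psi_j=0$ for $j\ge2$. Then $u(y)=e^{-y_1}u(0)$, and (2.1) applies. ∎

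### 3.5 Application to holomorphic functions

Deep networks give algebraic rates for the $(\boldsymbol b,\xi,\varepsilon,X)$-holomorphic functions of [9, Section 3.4]. The defining requirement is a holomorphic extension to strips with a square-integrable majorant. An entire function $v$ of two variables meets it for all $\boldsymbol b$ and $\xi$, with a suitable $\varepsilon$, if for every $A>0$ there is an increasing function $\varphi$ such that
$$
\sup_{|z_1|+|z_2|\le A}|v(y+z)|\le\varphi(r)\quad(y\in\mathbb R^2,\ r=|y|),\qquad\varphi(r)\in L_2(\mathbb R^2,\gamma). \tag{3.13}
$$

**Theorem 3.8.** *The entire function $v=\sum_{l\ge2}e^{-l^{2/3}}h_l$ satisfies (3.13), and*
$$E_n(v)\ge c\exp\big(-C(\log n)^{2/3}\big),\qquad n\ge2.$$

*Proof.* The series converges locally uniformly on $\mathbb C^2$. For $|z_1|+|z_2|\le A$ we have $|h_l(y+z)|\le\sqrt2\,(r+A)^l/\sqrt{2^ll!}$. Since $\|r^k\|=\sqrt{2^kk!}$, the binomial formula gives
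$$\frac{\|(r+A)^l\|}{\sqrt{2^ll!}}\le\sum_{k=0}^l\frac{(A\sqrt l)^k}{k!}\le e^{A\sqrt l}.$$
Summing over $l$ proves (3.13).

If $\Phi\in\Sigma_n$ and $\|\Phi\|\le2\|v\|$, then (3.9) gives
$$\|v-\Phi\|\ge|\langle v-\Phi,h_l\rangle|\ge e^{-l^{2/3}}-Cl^6n^22^{-l/2}.$$
For large $n$, take $l=\lceil5\log_2n\rceil$. The remaining $n$ follow by monotonicity. ∎

## 4 Approximation in Bochner spaces with Jacobi measure

Now let $\mu=\nu_{a,b}$ with $a,b>-1$. This is the product of the probability measures on $[-1,1]$ with density proportional to $(1-t)^a(1+t)^b$. The obstruction of Section 3 disappears, and weighted summability alone suffices.

### 4.1 Approximation by shallow ReLU neural networks

**Theorem 4.1.** *There is $\theta_0=\theta_0(a,b)$ such that, for every $0<q<\infty$ and all positive weights satisfying (1.2) with $\theta\ge\theta_0$,*
$$\max\{1/\sigma^*_{n+1},\ cn^{-2}\}\le e_n(\mathcal B_\sigma)\le Cn^{-\min\{1/q,\,2\}}.$$
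*Here $(\sigma_k^*)_{k\ge1}$ is the nondecreasing rearrangement of the weights.*

*Proof.* **Step 1: the lower bounds.** Given a network of size $n$, some combination of norm one of the $n+1$ polynomials with the smallest weights is orthogonal to all its outputs. This gives the first lower bound. The second is (2.1) for a multiple of $J_2(y_1)$.

**Step 2: the upper bound.** We may assume $q\ge1/2$. The maximum of $|J_k|$ on $[-1,1]$ grows at most polynomially in $k$. By Markov's inequality for polynomials, so does its $C^6$ norm. Extend $J_k$ to a 4-periodic function with comparable $C^6$ norm. For $k\ge1$ and some $A=A(a,b)$ we obtain
$$J_k(t)=\sum_{m\in\mathbb Z}c_{k,m}e^{\mathrm i\pi mt/2}\quad(|t|\le1),\qquad|c_{k,m}|\le(1+k)^A(1+|m|)^{-6}.$$

Let $\Lambda=\{s:\sigma_s\le1/\varepsilon\}$. Every $v\in\mathcal B_\sigma$ is within $\varepsilon$ of $\sum_{s\in\Lambda}v_sJ_s$. This sum is a trigonometric series indexed by $s\in\Lambda$ and $\boldsymbol m\in\mathbb Z^{\operatorname{supp}s}$. Put
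$$\lambda_{s,\boldsymbol m}=\sigma_s^{-1}p_s(A+1)\prod_{j\in\operatorname{supp}s}(1+|m_j|)^{-5}.$$
For $s_j\ge1$ we have $\sum_m(1+|m|)^{-2}<4\le(1+s_j)^2$. So the series belongs to the set $\mathcal T$ of Lemma 2.4.

Any factor $C^{|\operatorname{supp}s|}$ with $C\ge1$ is at most $p_s(\log_2C)$. Therefore, for some $A'=A'(a,b)$,
$$S\le\sum_{s\in\Lambda}p_s(A')\sigma_s^{-1/2}\le\varepsilon^{1/2-q}\sum_{s\in\mathbb F}p_s(A')\sigma_s^{-q}.$$
The last sum is finite if $\theta\ge\theta_0:=2A'$. Lemma 2.4 gives $e_n(\mathcal B_\sigma)\le\varepsilon+C\varepsilon^{1-2q}n^{-2}$. Take $\varepsilon=n^{-1/q}$. ∎

The weights $\sigma_s=\prod_j(j+1)^{\kappa s_j}$ satisfy (1.2) for every $\theta$ and every $\kappa>1/q$, and they have $\sigma^*_{n+1}\le(n+1)^\kappa$. So the exponent in Theorem 4.1 cannot be improved for any $q$.

### 4.2 Application to elliptic PDEs with affine inputs

**Theorem 4.2.** *Consider the affine case of (1.1) with $\operatorname{ess\,inf}\bar a>0$. Let $\rho_j>1$ and $(\rho_j^{-1})\in\ell_q$, and suppose that*
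$$\Big\|\bar a^{-1}\sum_j\rho_j|\psi_j|\Big\|_{L_\infty(D)}<1.$$
*Then for every $n\ge1$ there is a shallow network $\phi$ of size at most $n$, depending only on $n,\rho,q$ and the measure, such that*
$$\inf_{x_i\in V}\Big\|u-\sum_ix_i\phi_i\Big\|_{L_2([-1,1]^\infty,V,\nu_{a,b})}\le Cn^{-\min\{1/q,\,2\}}.$$
*No exponent greater than $2$ is possible in general.*

*Proof.* Under these assumptions it is shown in [3] that $\sum_s\sigma_s^2\|u_s\|_V^2<\infty$ for
$$\sigma_s=\prod_j\rho_j^{s_j}/c^{a,b}_{s_j}.$$
Here $c_k^{a,b}$ are the Jacobi normalization constants, with $c_0^{a,b}=1$ and $c_k^{a,b}=O(\sqrt k)$; see also [9, Section 4]. Since $\inf_j\rho_j>1$, for every $\theta$ we have
$$\sum_s\big(p_s(\theta)/\sigma_s\big)^q\le\prod_j(1+C\rho_j^{-q})<\infty.$$
So Theorem 4.1 applies.

For the last claim take $f\neq0$, $\bar a=1$, a constant $\psi_1\in(0,1/\rho_1)$, and $\psi_j=0$ for $j\ge2$. Then $u(y)=u(0)/(1+\psi_1y_1)$, and (2.1) applies. ∎
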